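# One algorithm for rested rotting and arbitrary restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of an action may fall because it has been used, or change because time has passed. Seznec et al. (2020) showed that one algorithm, RAW-UCB, is near-optimal in both the rested and the restless situation, provided that rewards never increase. We ask whether the restless side needs this assumption, and show that it does not. For $K$ arms, $T$ rounds and rewards in $[0,1]$, our algorithm RAW-Exp3 has regret $\tilde O(\sqrt{KT})$ on every rested rotting problem. It also has regret $\tilde O(\sqrt{K\Lambda_TT})$ on every restless problem, monotone or not, where $\Lambda_T-1$ is at most the number of switches of the best arm. Both rates are minimax optimal up to logarithms, and the only input is $K$. The result is new even when rewards rot: under a common downward trend, RAW-UCB can suffer regret $T^{2/3}$ where RAW-Exp3 has $\tilde O(\sqrt T)$. The main tool is a wrapper that makes any bandit algorithm near-optimal on rested rotting problems.

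## 1 Introduction

A recommender system faces two kinds of change. Users tire of items that they see too often, and the audience itself varies from hour to hour. The first effect is modeled by *rested* bandits, in which the mean of an arm depends on its number of pulls. The second is modeled by *restless* bandits, in which it depends on time. A learner rarely knows which model applies, and Levine et al. (2017) observed that standard restless algorithms do badly under rested decay.

Seznec et al. (2020) reconciled the two models by assuming that rewards are *rotting*, that is, non-increasing, in both. This is natural for fatigue and less so for time. For instance, their click-data experiment keeps the hours from 6pm to 6am, during which click rates tend to fall. We study the following question: *can an algorithm be optimal for rested rotting bandits and still match the best rates for unrestricted restless bandits?*

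**Restless stochastic bandits.** The minimax regret is of order $\sqrt{K\Upsilon_TT}$ with $\Upsilon_T$ stationary pieces (Auer et al., 2002; Garivier and Moulines, 2011). It is of order $(KV_T)^{1/3}T^{2/3}$ with total variation $V_T$ (Besbes et al., 2014). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) removed the need to know these quantities by exploring at random times and scales. Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) replaced $\Upsilon_T$ by the number of best-arm switches, and the latter count only *significant* switches. All these algorithms explore more once they have seen many changes. In a rested problem, the best current arm may change at every round, and yet the total exploration cost must stay near $\sqrt{KT}$. We know of no such guarantee for them.

**Rested rotting bandits.** After Heidari et al. (2016) and Levine et al. (2017), the rate $\tilde O(\sqrt{KT})$ was obtained by Seznec et al. (2019). RAW-UCB (Seznec et al., 2020) has this rate too, as well as the $\Upsilon_T$ and $V_T$ rates for restless *rotting* rewards. It treats old observations as upper bounds on current values. An increase invalidates these bounds, and a decrease shared by all arms makes them loose.

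We make three contributions.

- We show that RAW-UCB can have regret $\Omega(T^{2/3})$ on a restless rotting problem whose best arm never changes (Section 2).
- We build a *shield* that gives any bandit algorithm $\tilde O(\sqrt{KT})$ rested rotting regret, at an additive cost of the same order (Section 3).
- We obtain one parameter-free algorithm with regret $\tilde O(\sqrt{K\Lambda_TT})$ on all restless problems (Section 4) and $\tilde O(\sqrt{KT})$ on all rested rotting problems (Section 5).

We assume bounded rewards, whereas Seznec et al. (2020) allow sub-Gaussian ones. We also give up their $O(\log T)$ gap-dependent bounds, which is unavoidable (Section 4). Our results are theoretical, and the constants are not tuned for practice.

## 2 Non-stationary multi-armed bandits

There are $K\ge2$ arms. At round $t$ the learner pulls an arm $i_t$. Let $N_{i,t}$ be the number of pulls of arm $i$ up to round $t$. If arm $i$ is pulled at round $t$ after $n$ earlier pulls, its reward is drawn independently from a fixed law on $[0,1]$ with mean $\mu_i(t,n)$. We write $X_{t,i}$ for the reward that arm $i$ would give at round $t$, and
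$$m_i(t)=\mu_i(t,N_{i,t-1}),\qquad m_\star(t)=\max_i m_i(t).$$

**Learning problem.** The regret $R_T$ is the largest total mean reward of any sequence of $T$ pulls, minus $\sum_{t\le T}m_{i_t}(t)$.

A problem is *restless* if the reward laws depend on $t$ only. No monotonicity is assumed in that case. It is *rested rotting* if $\mu_i(t,n)=\mu_i(n)$ is non-increasing in $n$.

More generally, we call a problem *decaying* if the conditional mean $m_i(t)$ of $X_{t,i}$ given the past is almost surely non-increasing in $t$ for each $i$. This covers rested and restless rotting problems.

**Stable intervals.** In a restless problem, an arm $j$ is *safe* on an interval of rounds $P$ if
$$\sum_{t\in J}\big(m_\star(t)-m_j(t)\big)\le\sqrt{K|J|}\quad\text{for every interval }J\subseteq P.$$
An interval is *stable* if it has a safe arm. Let $\Lambda_T$ be the least number of stable intervals that partition $[1,T]$. This notion is due to Suk and Kpotufe (2022). Their phases are stable, so $\Lambda_T-1$ is at most their number of significant shifts.

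**RAW-UCB under a common trend.** For rewards in $[0,1]$, the RAW-UCB index of an arm is the minimum over $h$ of the average of its last $h$ rewards plus $\sqrt{\alpha\log t/(2h)}$. The algorithm pulls an arm of largest index, and its guarantees require $\alpha\ge4$.

**Proposition 1.** *Fix $\alpha\ge4$. For all large $T$, there is a two-armed restless rotting Bernoulli problem in which arm 1 is always best, so that $\Lambda_T=1$, and RAW-UCB has $\mathbb E[R_T]=\Omega(T^{2/3}\log^{1/3}T)$.*

The proof is in Appendix B. It follows that one cannot simply run RAW-UCB until an increase is detected.

## 3 The RAW-Exp3 algorithm

**Notation.** We first take $T$ to be a known power of two. Set
$$\iota=8\log(2T),\quad M=\log_2(2T)\le\iota/5,\quad A=4\iota K,\quad \varepsilon=\sqrt{A/T},\quad W=3\iota\sqrt{KT}.$$
If $T<A$, any policy has regret at most $\sqrt{AT}$, and we play arbitrarily. So assume $T\ge A$, which gives $K\le T$ and $\iota\ge40$.

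The algorithm has three parts. A *learner* requests arms, a *shield* may replace the requests, and an *audit* checks the outcome. A fair bit $C_t$ decides whether round $t$ is used for learning ($C_t=1$) or is available to the audit ($C_t=0$).

**The shield.** The *index* of a list of rewards is the minimum of $1$ and of
$$\text{(average of the window)}+\sqrt{\iota/h}$$
over all $h\geq 1$ and all windows of $h$ consecutive entries. This is a running-minimum version of the RAW-UCB index, so it can only decrease as the list grows.

Each arm $i$ has a *direct* list and a *fallback* list, both initially empty. Their indices at the start of round $t$ are $D_i(t)$ and $F_i(t)$. The shield also holds a *reserve* $Z_t$, with $Z_1=A$. Define
$$u_t=\max_iF_i(t),\qquad \theta_t=u_t-A/Z_t .$$
Arm $i$ is *blocked*, written $B_i(t)=1$, if the shield is on and $D_i(t)<\theta_t$. Otherwise $B_i(t)=0$.

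Given a request $r_t$, the shield selects an arm $a_t$ and reports a reward $x_t$ to the learner.

- If $r_t$ is not blocked, then $a_t=r_t$ and $x_t=C_tX_{t,a_t}$. When $C_t=1$, the reward $X_{t,a_t}$ joins the direct list of $a_t$.
- If $r_t$ is blocked, then $a_t$ is the first arm maximizing $F_i(t)$, and $x_t=C_t\theta_t$. When $C_t=1$, the reward $X_{t,a_t}$ joins the fallback list of $a_t$.

In the second case the report is fictitious, and the reserve pays the difference:
$$Z_{t+1}=\min\{\varepsilon T,\ Z_t+\varepsilon+C_tX_{t,a_t}-x_t\}.\tag{1}$$
A blocked arm forces $\theta_t>0$, and hence $Z_t>A$. Therefore $x_t\in[0,1]$ and $A-1\le Z_t\le\varepsilon T$ at all times.

If the fallback arms keep earning less than is reported, the reserve drains, the margin $A/Z_t$ widens, and the shield intervenes less. Once $u_t$ settles, the reserve refills and the margin shrinks. This suffices for rested problems, where only pulls below the *final* best value cause regret.

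**The learner.** We use Exp3.S (Auer et al., 2002) with implicit exploration, as in Neu (2015). Starting from the uniform distribution $q_1$, it draws $r_t\sim q_t$ and sets
$$\hat\ell_{t,i}=\frac{(1-x_t)\mathbf 1\{r_t=i\}}{q_{t,i}+\eta},\qquad q_{t+1,i}=\Big(1-\frac1T\Big)\frac{q_{t,i}e^{-\eta\hat\ell_{t,i}}}{\sum_jq_{t,j}e^{-\eta\hat\ell_{t,j}}}+\frac1{KT}.\tag{2}$$
The run is divided into *stages* $k=0,1,\dots$, and stage $k$ uses $\eta=2^k/\sqrt{KT}$.

**The audit.** For an interval $I$, let
$$\rho(I)=\sqrt{|I|/T},\qquad w(I)=W\rho(I)=3\iota\sqrt{K|I|}.$$
A *block* is a dyadic subinterval of $[1,T]$ of length at least $K$. Each block $I$ is *marked* independently with probability $\rho(I)$.

When a marked block $I$ begins, the pairs $(I,j)$ are *opened* for all arms $j$. They stay open until they are closed or $I$ ends. Let $O_t$ be the set of arms that belong to an open pair at round $t$. At each round we draw a uniform arm $j_t$ and define
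$$\hat m_j(t)=2K(1-C_t)\mathbf 1\{j_t=j\}X_{t,j},\qquad \hat y_t=2C_tX_{t,a_t},\qquad y_t=m_{a_t}(t).$$
The algorithm below observes $\hat y_t$, and observes $\hat m_j(t)$ for $j\in O_t$. It applies three rules.

- *Closing.* The pair $(I,j)$ is closed after the first round at which some elapsed interval $J\subseteq I$ has $\sum_{t\in J}(\hat m_j(t)-\hat y_t)<-2w(I)$.
- *Hit.* When a marked block $I$ ends, it is a hit if some pair $(I,j)$ was never closed and has $\sum_{t\in I}(\hat m_j(t)-\hat y_t)>2w(I)$.
- *Alarm.* When a marked block $I$ ends, the alarm rings if some pair $(I,j)$ was never closed and has $\sum_{t\in I}B_j(t)(\hat m_j(t)-\theta_t)>w(I)$.

Random blocks at all scales come from the restless algorithms cited above. Here their frequency stays fixed, and the number of hits serves as an estimate of the regret. Switching for good after a failed test follows Bubeck and Slivkins (2012). The reserve resembles the budget of conservative bandits (Wu et al., 2016).

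> **Algorithm 1 (RAW-Exp3).** Start stage $0$ with the shield on. For $t=1,\dots,T$:
> 1. Draw $r_t\sim q_t$ and compute $a_t$. Draw $C_t$ and $j_t$.
> 2. If $C_t=0$ and $j_t\in O_t$, pull $j_t$ (a *probe*). Otherwise pull $a_t$.
> 3. Update the lists, the reserve by (1), and the learner by (2).
> 4. Apply the audit rules. At the first alarm, switch the shield off for good.
> 5. If the first alarm has just rung, or if the current stage $k$ contains at least $n_k=16\iota2^k$ hits, begin stage $k+1$ at the next round.

A stage contains a hit if it contains the whole block. The *anytime version* restarts Algorithm 1 on epochs of lengths $1,2,4,\dots$.

**A favorable event.** Let $\nu_j(t)=\theta_t$ if $j$ is blocked, and $\nu_j(t)=m_j(t)$ otherwise. This is the mean of arm $j$ as the learner sees it when $C_t=1$.

**Proposition 2.** *In every problem, the following event $\xi$ has probability at least $1-1/T$.*

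*(E1) In every window of $h$ consecutive entries of a list, the average reward is within $\sqrt{\iota/h}$ of the average of the corresponding means.*

*(E2) For every arm $j$, block $I$ and interval $J\subseteq I$,*
$$\Big|\sum_{t\in J}\big(\hat m_j(t)-\hat y_t-m_j(t)+y_t\big)\Big|\le w(I),\qquad\Big|\sum_{t\in J}B_j(t)\big(\hat m_j(t)-m_j(t)\big)\Big|\le w(I).$$
*Moreover, $\sum_{t\in J}(\hat y_t-y_t)\le\sqrt{2\iota T}$ for every interval $J$.*

*(E3) For every arm $j$ and every interval $J$ inside a stage with rate $\eta$,*
$$\sum_{t\in J}(\nu_j(t)-2x_t)\le 8\iota/\eta+4\eta K|J|.$$

The next lemma is the core of the paper. It makes no assumption on the requests.

**Lemma 1 (shield).**

*(a) In every problem, $\sum_{t\in J}(x_t-C_tX_{t,a_t})\le2\varepsilon T$ for every interval $J$.*

*(b) In a decaying problem, under (E1), $\nu_j(t)\ge m_j(t)$ for all $j$ and $t$.*

*(c) In a decaying problem, under (E1), if the shield stays on, then*
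$$\sum_{t\le T}C_t\,\big(m_\star(T)-y_t\big)_+\le30\,\iota^{3/2}\sqrt{KT}.$$

**Remark 1.** The shield can be used alone, with $C_t\equiv1$, around any algorithm. By (c) and inequality (3) below, the result has rested rotting regret $O(\sqrt{KT}\log^{3/2}T)$. Suppose also that the inner algorithm has an expected regret bound against a fixed sequence of arms, valid for adaptive adversaries. By (a) and (b), this bound still holds on restless rotting problems, up to an additive $O(\sqrt{KT\log T})$.

## 4 Restless bandits

**Setup.** The means $\mu_i(t)\in[0,1]$ are arbitrary. Let $S_T$ be the least number of switches in a sequence of best arms, so that $S_T+1\le\Upsilon_T$. Let $V_T=\sum_{t<T}\max_i|\mu_i(t+1)-\mu_i(t)|$.

**Upper bound.**

**Theorem 1.** *There is a universal constant $C$ such that, on every restless problem and for every $T$, anytime RAW-Exp3 satisfies*
$$\mathbb E[R_T]\le C\sqrt{K\Lambda_TT}\,\log^3(2T).$$

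**Corollary 1.** *On every restless problem,*
$$\mathbb E[R_T]=\tilde O\Big(\min\Big\{\sqrt{K(S_T+1)T},\ \sqrt{KT}+(KV_T)^{1/3}T^{2/3}\Big\}\Big).$$

These bounds match the minimax rates recalled in the introduction, up to logarithms. On the problem of Proposition 1, they give $\tilde O(\sqrt T)$. Suk and Kpotufe (2022) also prove a refinement for phases of unequal lengths, which we do not claim.

**Can the logarithmic bounds be kept?** They cannot, by an argument of Garivier and Moulines (2011). Take two arms with deterministic rewards $1/2$ and $0$, and a policy with expected regret $R$ on this problem. It pulls arm 2 on average $2R$ times. Consider $n=\lceil4R\rceil+1$ disjoint windows of length $\lfloor T/n\rfloor$. One of them contains no pull of arm 2 with probability at least $1/2$.

Raising arm 2 to $1$ on that window gives a problem with $\Lambda_T\le3$ and expected regret at least $\lfloor T/n\rfloor/4$. Hence any policy that satisfies Theorem 1 has $R=\tilde\Omega(\sqrt T)$, even on this noiseless stationary problem.

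**Proof sketch (full proof in Appendix D).** We bound the regret of stage $k$ in two ways. First, a regret much larger than $W\sqrt{\Lambda_T}$ creates many blocks on which a safe arm beats the selected arms. About one such block is marked for each $W$ of regret, so the stage ends before it costs $\tilde O(W(\sqrt{\Lambda_T}+2^k))$.

Second, the learner competes with the values $\nu_j(t)$ of the safe arms. Until the alarm, these are not much below the true means in total, and by Lemma 1(a) the reports are not much above the true earnings. So once $2^k$ exceeds $\sqrt{\Lambda_T}$ and $\iota$, the regret is too small to produce $n_k$ hits, and the doubling stops.

## 5 Rested rotting bandits

**Setup.** The means $\mu_i(n)\in[0,1]$ are non-increasing. Identify a pull with a pair (arm, pull number). Every pull made by an optimal policy and missed by the learner has mean at most $m_\star(T)$. The learner makes equally many pulls that the optimal policy does not make. Hence, as in Seznec et al. (2019, 2020),
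$$R_T\le\sum_{t\le T}\big(m_\star(T)-m_{i_t}(t)\big)_+.\tag{3}$$

**Theoretical guarantees.**

**Theorem 2.** *There is a universal constant $C$ such that, on every rested rotting problem and for every $T$, anytime RAW-Exp3 satisfies*
$$\mathbb E[R_T]\le C\sqrt{KT}\,\log^2(2T).$$

Stationary problems are rested rotting, so this matches the $\Omega(\sqrt{KT})$ lower bound for $T\geq K$ (Auer et al., 2002) up to logarithms.

On a rested problem the audit may record many hits, and the learner may become very exploratory. This does no harm, because the alarm stays silent with high probability and Lemma 1(c) holds for all requests. The proof is in Appendix E.

## A Outline

Appendix B proves the lower bound for RAW-UCB. Appendix C proves Proposition 2 and Lemma 1, and bounds the cost of the probes. Appendices D and E treat the restless and rested settings.

Besides the Hoeffding–Azuma inequality, we use two standard bounds.

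*Freedman's inequality (1975).* Consider martingale differences bounded in absolute value by $b$, with total conditional variance at most $v$. Their sum exceeds $\sqrt{2v\iota}+2b\iota/3$ with probability at most $e^{-\iota}$.

*Multiplicative Chernoff bounds.* Let $N$ be a sum of adapted $[0,1]$-valued variables, and let $\bar N$ be the sum of their conditional means. Each of
$$N\le2\bar N+\iota,\qquad\bar N\le2N+2\iota\tag{4}$$
fails with probability at most $e^{-\iota}$. Indeed, $e^{N-2\bar N}$ and $e^{\bar N/2-N}$ have expectation at most one.

## B RAW-UCB under a common trend

*Proof of Proposition 1.* Let $a=\frac\alpha2\log(T/2)$, $\Delta=(a/T)^{1/3}$ and $\tau=\lceil16a/\Delta^2\rceil$. Set
$$\mu_1(t)=1-4\Delta\lfloor(t-1)/\tau\rfloor,\qquad\mu_2(t)=\mu_1(t)-\Delta.$$
The total decrease is at most $4\Delta T/\tau\le1/4$, so the means lie in $[0,1]$ for large $T$.

For $t\in[T/2,T]$, the bonus of a window of size $h$ lies between $\sqrt{a/h}$ and $\sqrt{2a/h}$. The average of a given window of $h$ consecutive pulls of an arm has error above $\frac34\sqrt{a/h}$ with probability at most $2(T/2)^{-9/4}$. There are at most $2T^2$ windows, so with probability $1-o(1)$ none has such an error. We work on this event.

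Fix a stationary batch of length $\tau$ inside $[T/2,T]$, on which $\mu_1=g$. After $5a/\Delta^2$ pulls of arm 1 in the batch, its index is below $g+\Delta$, because $(\frac34+\sqrt2)^2<5$.

Suppose that arm 2 has been pulled $n\le a/(128\Delta^2)$ times in the batch. We check that its index is at least $g+\Delta$.

- A window of size $h\ge2n$ takes at least half of its samples from earlier batches, where $\mu_2\ge g+3\Delta$. Its upper bound is thus at least $g+\Delta$.
- A window of size $h<2n$ has upper bound at least $g-\Delta+\frac14\sqrt{a/(2n)}\ge g+\Delta$.

If arm 2 had at most $a/(128\Delta^2)$ pulls in the batch, arm 1 would therefore have at most $5a/\Delta^2+1$. The total would be less than $\tau$, which is impossible. So arm 2 receives a constant fraction of each such batch. These batches cover at least $T/4$ rounds for large $T$, which gives regret $\Omega(\Delta T)$. ∎

## C Statistical guarantees and the shield

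Throughout, "the past" includes all the marks.

*Proof of Proposition 2.* Whether a reward joins a list is decided before it is drawn. The centered entries of a list are thus martingale differences, and Hoeffding–Azuma gives (E1) for each window with failure probability at most $2e^{-2\iota}$.

For (E2), condition on the past and on $r_t$. The summands of the first two sums are centered, are bounded by $5K/2$, and have variance at most $3K$. Freedman's inequality bounds each sum, on each side, by
$$\sqrt{6\iota K|J|}+\tfrac53\iota K\le w(I),$$
where we used $|I|\ge\max(K,|J|)$. The last claim of (E2) follows from Hoeffding–Azuma.

For (E3) we follow Neu (2015). Put $\bar\ell_{t,i}=1-\nu_i(t)/2$, which is the mean of $1-x_t$ given the past and $r_t=i$. From $z/(1+z)\le\log(1+z)$ we get
$$e^{\eta\hat\ell_{t,i}}\le1+\eta(1-x_t)\mathbf 1\{r_t=i\}/q_{t,i}.$$
Hence $e^{\eta(\hat\ell_{t,i}-\bar\ell_{t,i})}$ has conditional mean at most one. The rate $\eta_t$ used at round $t$ is predictable. So for each $i$ and $J$, with failure probability at most $e^{-\iota}$,
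$$\sum_{t\in J}\eta_t(\hat\ell_{t,i}-\bar\ell_{t,i})\le\iota.\tag{5}$$
Next, (2) and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\log\frac{q_{t+1,j}}{q_{t,j}}\ge-\frac2T-\eta\hat\ell_{t,j}+\eta\sum_iq_{t,i}\hat\ell_{t,i}-\frac{\eta^2}2\sum_iq_{t,i}\hat\ell_{t,i}^2 .$$
We have $\sum_iq_{t,i}\hat\ell_{t,i}=1-x_t-\eta\sum_i\hat\ell_{t,i}$ and $q_{t,i}\hat\ell_{t,i}\le1$. We sum over an interval $J$ inside a stage, and use $q_{t,j}\ge1/(KT)$ and then (5):
$$\sum_{t\in J}(1-x_t)\le\frac\iota\eta+\sum_{t\in J}\hat\ell_{t,j}+\frac{3\eta}2\sum_{t\in J}\sum_i\hat\ell_{t,i}\le\sum_{t\in J}\bar\ell_{t,j}+\frac{2\iota}\eta+\frac32\eta K|J|+\frac32K\iota .$$
This gives (E3) when $\eta K\le1$. When $\eta K>1$, (E3) is trivial.

In total we used at most $20T^3$ inequalities, each failing with probability at most $e^{-\iota}=(2T)^{-8}$. ∎

Before proving Lemma 1, we show that $\theta_t$ is rarely far below the final value of $u_t$. This statement is deterministic.

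**Lemma 2.** *If the shield stays on, then for every $\lambda\le u_T$,*
$$\sum_{t\le T}(\lambda-\theta_t)_+\le14\,\iota^{3/2}\sqrt{KT}.$$

*Proof.* Write $\delta_t=A/Z_t\le2$, and recall that $u_t$ is non-increasing. A *fallback round* is a round with $C_t=1$ and a blocked request.

*Step 1: fallback rewards.* Suppose that $[s,t-1]$ contains $n$ fallback rounds. We claim that their rewards sum to at least
$$nu_t-\sqrt{\iota Kn}-K.\tag{6}$$
Suppose that arm $i$ is pulled in $h\ge1$ of these rounds. At the last of them, its fallback index is maximal, and hence at least $u_t$. The previous $h-1$ rewards are consecutive in its fallback list, so they sum to at least $(h-1)u_t-\sqrt{\iota(h-1)}$. The last reward is at least $u_t-1$. Summing over the arms and applying Cauchy–Schwarz gives (6).

*Step 2: the reserve refills.* Let $\gamma\in[\varepsilon,1]$, and let $J$ be an interval on which $u$ decreases by at most $\gamma/2$. We claim that at most $\varepsilon T/\gamma$ rounds of $J$ have $\delta_t>2\gamma$.

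Put $z=A/\gamma$, so that $4\le z\le\varepsilon T$. Suppose that $Z<z$ throughout $[s,t]\subseteq J$. Then the cap in (1) is inactive from $s$ to $t$. Also, every $s'\in[s,t]$ has $\theta_{s'}\le u_{s'}-\gamma\le u_t-\gamma/2$. Using (6) and minimizing over $n$,
$$Z_t-Z_s\ge\varepsilon(t-s)+\frac{n\gamma}2-\sqrt{\iota Kn}-K\ge\varepsilon(t-s)-\frac{\iota K}{2\gamma}-K\ge\varepsilon(t-s)-\frac z4.\tag{7}$$

Now let $t\in J$ satisfy $\delta_t>2\gamma$, that is, $Z_t<z/2$. Take the smallest $s\in J$ such that $Z<z$ on $[s,t]$. If $s$ were not the first round of $J$, we would have $Z_s\ge z-1$. Then (7) would give $Z_t\ge3z/4-1\ge z/2$, a contradiction.

So $s$ is the first round of $J$, and (7) gives $t-s\le3z/(4\varepsilon)$. There are at most $z/\varepsilon=\varepsilon T/\gamma$ such rounds $t$.

*Step 3: summation.* Since $\lambda\le u_t$, we have $\lambda-\theta_t\le\delta_t$. The rounds with $\delta_t\le2\varepsilon$ thus contribute at most $2\varepsilon T$. Every other round has $\delta_t\in(2\gamma,4\gamma]$ for one of at most $M$ values $\gamma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[\varepsilon,1]$.

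Such a round contributes at most $4\gamma$, and it contributes only if $u_t\in[\lambda,\lambda+4\gamma)$. Split this range into eight parts of width $\gamma/2$. Each part corresponds to an interval of rounds, to which Step 2 applies. So each value of $\gamma$ contributes at most $32\varepsilon T$. The total is at most $34M\varepsilon T$, and $\varepsilon T=2\sqrt{\iota KT}$. ∎

*Proof of Lemma 1.* (a) By (1), $x_t-C_tX_{t,a_t}\le Z_t-Z_{t+1}+\varepsilon$. Sum over $J$ and use $0\le Z\le\varepsilon T$.

(b) The past means of an arm are at least its current mean. Under (E1), both $D_j(t)$ and $F_j(t)$ are therefore at least $m_j(t)$. A blocked arm has $\nu_j(t)=\theta_t>D_j(t)\ge m_j(t)$.

(c) Let $\lambda=m_\star(T)$. By the proof of (b), $\lambda\le u_T$. For a round with $C_t=1$, let $U_t$ be the index, at the start of the round, of the list that receives the reward. Whether this list is direct or fallback, $U_t\ge\theta_t$. Put $d_t=(\lambda-U_t)_+\in[0,1]$. Lemma 2 gives
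$$\sum_{t:\,C_t=1}d_t\le14\iota^{3/2}\sqrt{KT}.$$

Fix one of the $2K$ lists. Its entries with mean below $\lambda$ form a suffix, along which $d_t$ is non-decreasing. Cut this suffix into at most $M$ runs, according to which of the ranges $[0,\frac1T],(\frac1T,\frac2T],\dots,(\frac12,1]$ contains $d_t$.

Consider a run of $h$ entries whose last entry arrives at round $e$. By the definition of the index and by (E1), the means of its first $h-1$ entries sum to at least $(h-1)U_e-2\sqrt{\iota h}$. Moreover, $d_e\le2d_t+1/T$ for every round $t$ of the run. Hence
$$\sum_{t\in\text{run}}(\lambda-y_t)\le hd_e+2\sqrt{\iota h}+1\le\sum_{t\in\text{run}}\Big(2d_t+\frac1T\Big)+2\sqrt{\iota h}+1.$$
There are at most $2KM$ runs, of total length at most $T$. By Cauchy–Schwarz, the sum over all runs is at most
$$28\iota^{3/2}\sqrt{KT}+1+2\sqrt{2\iota KMT}+2KM\le30\iota^{3/2}\sqrt{KT}.\qquad∎$$

The next lemma bounds the cost of the probes in both settings. Let $Q=\sum_{I\text{ marked}}w(I)$. There are at most $M$ block lengths, so
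$$\mathbb E[Q]=W\sum_I\rho(I)^2\le MW.$$

**Lemma 3.** *Assume (E2). Let $(b_t)$ be such that $\{t:m_j(t)\le b_t\}$ is an interval for each arm $j$. Then*
$$\frac1{2K}\sum_{t\le T}\sum_{j\in O_t}(b_t-m_j(t))_+\le\sum_{t\le T}(b_t-y_t)_++2Q.$$

*Proof.* Let $J$ be an interval during which the pair $(I,j)$ is open. On $J$ without its last round, $\sum(\hat m_j(t)-\hat y_t)\ge-2w(I)$, since otherwise the pair would have been closed. By (E2),
$$\sum_{t\in J}(y_t-m_j(t))\le3w(I)+1\le4w(I).$$

Fix $j$. For each marked block $I$, let $J_I$ be the interval of rounds at which $(I,j)$ is open and $m_j(t)\le b_t$. Then
$$\sum_{t\in J_I}(b_t-m_j(t))_+\le\sum_{t\in J_I}(b_t-y_t)_++4w(I).$$
A minimal subfamily of the intervals $J_I$ with the same union covers each round at most twice. Summing over this subfamily bounds the contribution of arm $j$ by $2\sum_t(b_t-y_t)_++4Q$. Finally, sum over $j$ and divide by $2K$. ∎

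## D Analysis for the restless setting

Given numbers $g_t\le1$, call a dyadic interval $I$ *$g$-heavy* if $\sum_{t\in I}g_t>3w(I)$. This forces $|I|>K$, so a heavy interval is a block.

**Lemma 4.** *For every interval $P\subseteq[1,T]$,*
$$\sum_{t\in P}g_t\le21\,w(P)+5\sum_{I\subseteq P,\ I\ g\text{-heavy}}w(I).$$

*Proof.* Partition $P$ into maximal dyadic intervals. There are at most two of each length, so their weights $w$ sum to at most $7w(P)$. Now halve heavy pieces until none is left.

Each final piece $I$ has $\sum_{t\in I}g_t\le3w(I)$. It is either an initial piece or one half of a heavy interval. The two halves of a heavy interval $I$ have total weight $\sqrt2\,w(I)$, and $3\sqrt2\le5$. ∎

Fix a partition of $[1,T]$ into $\Lambda=\Lambda_T$ stable intervals, called *phases*, and a safe arm for each. These choices are deterministic. Let $\kappa(t)$ be the safe arm at round $t$, and define
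$$g^1_t=m_{\kappa(t)}(t)-y_t,\qquad g^2_t=m_{\kappa(t)}(t)-\nu_{\kappa(t)}(t)=B_{\kappa(t)}(t)\big(m_{\kappa(t)}(t)-\theta_t\big).$$
Both are at most $1$. For an interval $J$, we define three families of blocks contained in $J$.

- For $c=1,2$, the family $\mathcal H^c(J)$ consists of the $g^c$-heavy blocks that lie within one phase.
- The family $\mathcal H^3(J)$ consists of the blocks $I$ with $\sum_{t\in I}(m_\star(t)-y_t)>w(I)$.

Let $N^c(J)$ be the number of marked blocks in $\mathcal H^c(J)$, and let $\bar N^c(J)=\sum_{I\in\mathcal H^c(J)}\rho(I)$.

**Lemma 5.** *With probability at least $1-1/T$, both inequalities (4) hold for $N^c(J)$ and $\bar N^c(J)$, for all $c\in\{1,2,3\}$ and every interval $J$ contained in a stage.*

*Proof.* In a restless problem, all the randomness can be drawn in advance and independently: the vectors $X_t$, the seeds used to draw the requests, the variables $C_t$ and $j_t$, and the marks. Probes never enter the lists or the updates (1) and (2). The marks therefore affect the learner and the shield only through the stage number and the on/off switch.

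Fix a deterministic interval $J=[s,e]$. Consider the *frozen run*, which starts from the true state at round $s$, uses the same randomness, and never changes the stage number or the switch. The state at round $s$ depends only on the marks of blocks that start before $s$. So the frozen run is independent of the marks of the blocks contained in $J$.

Given the frozen run, each of its three counts is a sum of independent Bernoulli variables, and (4) applies. If $J$ lies within a stage, the true and frozen runs agree on $J$, and so do their families. A union bound over at most $6T^2$ inequalities completes the proof. ∎

*Proof of Theorem 1.* We first analyze Algorithm 1, on the intersection of $\xi$ and the event of Lemma 5. Let stage $k$ be $[s,e]$, and put
$$G_k=\sum_{t=s}^e(m_\star(t)-y_t).$$

*Step 1: marked heavy blocks are detected.* Let $I$ be a marked block within a phase whose safe arm is $j$. For every interval $J\subseteq I$, safety and $y_t\le m_\star(t)$ give
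$$\sum_{t\in J}(m_j(t)-y_t)\ge-\sqrt{K|J|}\ge-w(I).$$
By (E2), the pair $(I,j)$ is never closed. By (E2) again, $I$ is a hit if it is $g^1$-heavy, and it rings the alarm if it is $g^2$-heavy.

The stage did not end before round $e$. Therefore $N^1([s,e-1])<n_k$ and $N^2([s,e-1])=0$. The second statement also holds if the shield is off, since then $g^2=0$.

Apply Lemma 4 to the intersection of $[s,e-1]$ with each phase. By Cauchy–Schwarz, the weights of these intersections sum to at most $W\sqrt\Lambda$. With Lemma 5 and $w=W\rho$, we obtain
$$\sum_{t=s}^eg^1_t\le1+W\big(21\sqrt\Lambda+10n_k+10\iota\big),\qquad\sum_{t=s}^eg^2_t\le1+W\big(21\sqrt\Lambda+10\iota\big).\tag{8}$$
The safe arms satisfy $\sum_{t=s}^e(m_\star(t)-m_{\kappa(t)}(t))\le\sqrt{K\Lambda T}\le W\sqrt\Lambda-1$. Hence every stage satisfies
$$G_k\le W\big(22\sqrt\Lambda+10n_k+10\iota\big).\tag{9}$$

*Step 2: a second bound.* We decompose
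$$m_\star(t)-y_t=\big(m_\star(t)-m_{\kappa(t)}(t)\big)+g^2_t+\big(\nu_{\kappa(t)}(t)-2x_t\big)+(2x_t-\hat y_t)+(\hat y_t-y_t).$$
Sum over the stage. The five terms are bounded by safety, by (8), by (E3) on each phase, by Lemma 1(a), and by (E2), respectively. This gives
$$\begin{aligned}G_k&\le W(22\sqrt\Lambda+10\iota)+\frac{8\iota\Lambda}\eta+4\eta KT+4\varepsilon T+\sqrt{2\iota T}\\&\le W\big(22\sqrt\Lambda+11\iota+3\Lambda2^{-k}+2^k\big).\end{aligned}$$
Let $k^\star$ be the least $k$ with $2^k\ge\max(\sqrt\Lambda,\iota)$. For $k\ge k^\star$, we get
$$G_k\le37\,W2^k.\tag{10}$$

*Step 3: the doubling stops.* By (E2), a hit contained in the stage is a marked member of $\mathcal H^3([s,e])$. Blocks of equal length are disjoint and $m_\star(t)-y_t\ge0$, so $\bar N^3([s,e])\le MG_k/W$. For $k\ge k^\star$, Lemma 5 and (10) bound the number of hits by
$$74M2^k+\iota<16\iota2^k=n_k.$$
Such a stage can end only at the first alarm or at round $T$. So there is no stage after stage $k^\star+1$.

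We have $k^\star\le\iota$ and $2^{k^\star}\le2(\sqrt\Lambda+\iota)$. Using (9) for $k<k^\star$ and (10) for the remaining stages,
$$\sum_{t\le T}(m_\star(t)-y_t)=O\big(W\iota(\sqrt\Lambda+\iota)\big)=O\big(\iota^3\sqrt{K\Lambda T}\big).\tag{11}$$

*Step 4: probes.* Given the past, each arm of $O_t$ is probed with probability $1/(2K)$. In rounds without a probe we pull $a_t$. Thus
$$\mathbb E[R_T]\le\mathbb E\Big[\sum_t(m_\star(t)-y_t)+\frac1{2K}\sum_t\sum_{j\in O_t}(m_\star(t)-m_j(t))\Big].$$
Apply Lemma 3 with $b_t=m_\star(t)$, together with (11) and $\mathbb E[Q]\le MW$. The failure events contribute $O(1)$. We conclude that $\mathbb E[R_T]=O(\iota^3\sqrt{K\Lambda T})$.

*Step 5: unknown horizon.* Complete the last epoch by freezing the means after round $T$. A subinterval of a stable interval is stable, so each epoch splits into at most $\Lambda_T+1$ stable intervals. The epoch lengths are distinct powers of two, each at most $T$. Their square roots thus sum to $O(\sqrt T)$, and adding the bounds of the epochs proves the theorem. ∎

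*Proof of Corollary 1.* An interval with a fixed best arm is stable, so $\Lambda_T\le S_T+1$.

For the second bound, we may assume $0<V_T\le T$. Let $\tau=\lceil(T\sqrt K/V_T)^{2/3}\rceil$ and $v=\frac12\sqrt{K/\tau}$. Cut $[1,T]$ greedily into intervals of length at most $\tau$ and internal variation at most $v$. On each of them, the initially best arm has gap at most $2v=\sqrt{K/\tau}$, so it is safe. Hence
$$\Lambda_T\le1+T/\tau+V_T/v\le1+4(V_T^2T/K)^{1/3},$$
and Theorem 1 gives the claim. ∎

## E Analysis for the rested setting

*Proof of Theorem 2.* We show that on every decaying problem, Algorithm 1 satisfies
$$\mathbb E\sum_{t\le T}\big(m_\star(T)-m_{i_t}(t)\big)_+=O\big(\iota^2\sqrt{KT}\big).\tag{12}$$

*Step 1: no alarm.* On $\xi$, Lemma 1(b) gives $B_j(t)(m_j(t)-\theta_t)\le0$. By (E2), every alarm statistic is then at most $w(I)$. So the shield stays on, and Lemma 1(c) applies.

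*Step 2: all pulls.* For $\lambda\in\{0,\frac1T,\dots,1\}$, write $f_t(i)=(\lambda-m_i(t))_+$. Apply (4) to the two sequences
$$C_tf_t(a_t)\qquad\text{and}\qquad(1-C_t)\mathbf 1\{j_t\in O_t\}f_t(j_t).$$
Given the past and $r_t$, their means are $f_t(a_t)/2$ and $\frac1{2K}\sum_{j\in O_t}f_t(j)$. With probability at least $1-1/T$, the resulting inequalities hold for all $T+1$ values of $\lambda$ at once. We may therefore take the random value $\lambda=\lfloor Tm_\star(T)\rfloor/T$.

On the intersection of this event with $\xi$, Lemma 1(c) gives
$$\sum_tf_t(a_t)\le4\sum_tC_tf_t(a_t)+4\iota\le121\,\iota^{3/2}\sqrt{KT}.$$
The means are non-increasing, so Lemma 3 applies with $b_t=\lambda$. It gives
$$\sum_{t\text{ probe}}f_t(j_t)\le2\sum_tf_t(a_t)+4Q+\iota.$$
Every pull is either a probe or a pull of $a_t$, and rounding $m_\star(T)$ down to $\lambda$ costs at most $1$ in total. Hence
$$\sum_t\big(m_\star(T)-m_{i_t}(t)\big)_+\le363\,\iota^{3/2}\sqrt{KT}+4Q+\iota+1.$$
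We have $\mathbb E[Q]\le MW$, and the failure events contribute $O(1)$. This proves (12).

*Step 3: unknown horizon.* Complete the last epoch by keeping each mean equal to $m_i(T)$ after round $T$. Conditionally on its past, each epoch is a decaying problem. The best mean at its last round is at least $m_\star(T)$, so (12) bounds its expected contribution to the right-hand side of (3). Summing over the epochs gives $\mathbb E[R_T]=O(\sqrt{KT}\log^2(2T))$. ∎
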